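# Optimal Permutation Tests for Contagion on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a single snapshot of an outbreak can reveal that an infection spread along a given graph, as opposed to striking at random. The graph and the transmission rate are arbitrary. For outbreaks of growing but sublinear size, tests with vanishing risk exist for almost all sizes if and only if an explicit index diverges. The index depends on the graph only through its degrees and its second eigenvalue. One permutation test, which runs in linear time and does not use the transmission rate, succeeds whenever any test does. On regular graphs the result holds at every size up to a third of the population, and the edges-within test of Khim and Loh is optimal by itself. Dense regular graphs exhibit a phase transition: if the second eigenvalue stays below half the degree, contagion cannot be reliably detected at any transmission rate.

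## 1 Introduction

A list of infected individuals and a contact network are often all the data available about an outbreak. The first question is then whether the network played any role. A complete answer should say (a) for which networks, transmission rates and outbreak sizes the question can be settled, and (b) which statistic should be used.

Milling et al. [10] posed this problem for an epidemic with a single source. They gave sufficient conditions for detection on grids and Erdős–Rényi graphs, allowing for under-reporting, and Meirom et al. [9] allowed false positives as well. Khim and Loh [8] introduced the model studied here, in which contagion competes with spontaneous infection, and proposed a permutation test based on the number of edges between infected vertices. They bounded its risk for vertex-transitive graphs and stars. They also asked which statistic gives the best test, and showed that the edge count arises in a first-order expansion of the likelihood ratio. A different line of work recovers features of an unknown graph from cascade data [4, 12].

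The closest optimality result is due to Bresler and Nagaraj [2], who found the threshold for distinguishing an Ising model on a regular graph of degree $o(n)$ from an exchangeable one. There the edge count is a sufficient statistic given the magnetization. An epidemic has no such reduction, since the likelihood of $k$ infected vertices is a sum over $k!$ orderings. To our knowledge, no necessary and sufficient condition for detection was known, even for regular graphs.

This paper answers both questions without assumptions on the degrees, symmetry or geometry of the graph:

1. We give an explicit criterion for detectability, with one term each for edges, degree heterogeneity and communities.
2. We show that a single parameter-free permutation test attains it. Neither knowledge of the transmission rate nor unlimited computation enlarges the set of detectable outbreaks.
3. We show that on dense graphs, detectability is governed by the eigenvalue ratio $1/2$ familiar from multitype branching processes and Pólya urns [1, 6, 7].

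In full generality, the power of the test is established for all but a vanishing fraction of outbreak sizes in each dyadic range. It is established for every size in two broad settings, one of which includes all regular graphs. The impossibility result always holds for every size.

Section 2 describes the model, Section 3 states the main theorems, and Section 4 computes thresholds for several families of graphs. Section 5 presents the two propositions behind the theorems, and Section 6 lists open questions. All proofs are in the appendices.

## 2 Problem setup

### 2.1 Infection model

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. Write $d_v$ for the degrees, $\bar d$ for their mean, $d_{\max}$ for their maximum, and $\delta_v=d_v-\bar d$. Let $A$ be the adjacency matrix and $\mu_2$ its second largest eigenvalue. Norms are Euclidean.

We use the stochastic spreading model of [8], without censoring. A healthy vertex is infected spontaneously at rate $1$, and by each infected neighbor at rate $\beta\in(0,\infty)$. Put $\lambda=1/\beta$. Let $J_i$ be the set of the first $i$ infected vertices, and $N_v$ the number of neighbors of $v$ in $J_i$. The next infected vertex is $v\notin J_i$ with probability
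$$\pi_i(v)=\frac{\lambda+N_v}{R_i},\qquad R_i=\lambda(n-i)+\operatorname{cut}(J_i),\tag{1}$$
where $\operatorname{cut}(J)$ counts the edges leaving $J$. Only the unordered set $J_k$ is observed.

### 2.2 Hypothesis tests

Let $P_k$ be the law of $J_k$. Let $U_k$ be the uniform law on $k$-subsets, which is the law of $J_k$ on the empty graph. A test $\psi$ of $H_0:U_k$ against $H_1:P_k$ has risk
$$\mathcal R_k(\psi)=U_k(\psi=1)+P_k(\psi=0).$$

We let $n\to\infty$, with $G$ and $\beta$ depending arbitrarily on $n$. The outbreak size lies in $\mathcal K=\{K+1,\dots,2K\}$, and we set
$$\rho=K/n,\qquad \Delta=\lambda/\rho+\bar d .$$
The theorems and corollaries use the following assumption.

**(A)** $K\to\infty$, and either $K=o(n)$, or $K\le n/6$ and $d_{\max}=O(\bar d)$.

The first alternative places no restriction on the graph.

### 2.3 Test statistics

We use the edges-within statistic, the degree sum, and a degree-weighted boundary:
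$$W(J)=\#\{uv\in\mathcal E:u,v\in J\},\qquad D(J)=\sum_{v\in J}d_v,\qquad B(J)=\sum_{v\notin J}\delta_vN_v .$$
We also write $e(J,S)$ for the number of edges between disjoint sets $J$ and $S$.

## 3 Main theoretical results

Define the *detection index* $\Xi=\Xi_{\rm edge}+\Xi_{\rm deg}+\Xi_{\rm com}$ by
$$\Xi_{\rm edge}=\frac{\rho}{1+\rho\Delta}\sum_v\min\{1,\beta\rho d_v\},\qquad
\Xi_{\rm deg}=\frac{\rho^2}{1+\rho\Delta}\sum_v\frac{\delta_v^2}{\Delta+|\delta_v|},$$
$$\Xi_{\rm com}=\min\Big\{\min(1,\beta)\,\rho\bar d,\ \frac1{(1/2-\mu_2/\bar d)_+}\Big\},$$
with $1/0=\infty$. The first term measures the excess of adjacent infected pairs. The second measures the over-representation of well-connected vertices. The third measures the amplification of an early imbalance between communities.

> **Algorithm 1: Trimmed permutation test $\psi_\alpha$**
>
> **Input:** level $\alpha\in(0,1)$, scale $K$, graph $G$, infected set $J$ with $|J|\in\mathcal K$.
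>
> 1. Let $S$ consist of the $\lfloor\alpha/(10\rho)\rfloor$ vertices of highest degree, with ties broken by a fixed rule. Reject $H_0$ if $J\cap S\neq\emptyset$.
> 2. Otherwise compute $e(J,S)$, and compute $W$, $D$, $B$ with respect to the graph $G-S$.
> 3. For each of these four values, find its upper and lower tail probabilities when the infection statuses on $\mathcal V\setminus S$ are permuted uniformly. Reject $H_0$ if any of them is at most $\alpha/10$.

Under $H_0$, Step 1 rejects with probability at most $\alpha/5$, so the test has level $\alpha$.

**Theorem 1.** *Assume (A).*

*(a) If $\Xi\to\infty$, then for every fixed $\alpha$,*
$$\frac1K\sum_{k\in\mathcal K}P_k(\psi_\alpha=0)\to0 .$$

*(b) If $\Xi=O(1)$, then $\liminf_n\min_{k\in\mathcal K}\inf_\psi\mathcal R_k(\psi)>0$, where the tests may depend on $G$, $\beta$ and $k$.*

Thus the risk, averaged over $\mathcal K$, can be made to vanish if and only if $\Xi\to\infty$. In that case Algorithm 1 does so when $\alpha\to0$ slowly. The averaging can often be removed.

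**Theorem 2.** *Assume (A) and $\Xi\to\infty$. Suppose that either $\rho\Delta\to0$, or $d_{\max}=O(\bar d)$ and $\rho\|\delta\|^2=o(m)$. Then $\max_{k\in\mathcal K}P_k(\psi_\alpha=0)\to0$ for every fixed $\alpha$.*

*If $G$ is regular, the same holds for the edges-within test of [8], which rejects when the upper tail probability of $W$ is at most $\alpha$.*

**Remark 1.** The proofs allow any positive constant in place of $\alpha/10$ in Step 3. The guarantees therefore persist for the usual Monte Carlo $p$-values based on $\lceil10/\alpha\rceil$ permutations. The running time is then $O((n+m)/\alpha)$.

**Remark 2.** For fixed $n$, both $P_k$ and $\Xi$ converge as $\beta\to\infty$. Since $\beta$ may grow arbitrarily fast, the theorems extend to $\beta=\infty$. On a connected graph, this is the single-source model of [10] with full reporting.

## 4 Examples and detection thresholds

### 4.1 Regular graphs

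**Corollary 1.** *Let $G$ be $d$-regular and $k\in\mathcal K$. The edges-within test has power tending to one at every level if and only if some test has vanishing risk. For $d=o(n)$, this happens exactly when*
$$\frac{K^2d}{n}\min\{\beta,\beta^2\}\to\infty .$$
*For $d\asymp n$, it happens exactly when $\beta K\to\infty$ and $\liminf\mu_2/d\ge1/2$.*

On the cycle, the threshold is $\beta\gg\max\{\sqrt n/k,\ n/k^2\}$. By comparison, the risk bound in [8, Corollary 3] gives a guarantee only when $\beta$ is at least of order $nk/\log k$. By [8, Corollary 1], our conclusions about the edges-within test also apply when the null graph is a star and $G$ is vertex-transitive.

### 4.2 Communities

**Corollary 2.** *Let $G$ be a stochastic block model with two equal blocks and fixed edge probabilities $a$ within and $b$ between blocks, where $a\ge b>0$. Let $K=o(n)$ and $k\in\mathcal K$. Almost surely, tests with vanishing risk exist if and only if $\beta K\to\infty$ and $a\ge3b$.*

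In particular, an epidemic on $G(n,1/2)$ cannot be reliably detected even when every case but the first is caused by contagion.

### 4.3 Hubs

**Corollary 3.** *Let $K=o(n)$. For the star, $\Xi\to\infty$ if and only if $\beta K^2/n\to\infty$. If instead $d_v\asymp(n/v)^\gamma$ for $v=1,\dots,n$, with $\gamma\in(1/2,1)$ and $K\ge\sqrt n$, then $\Xi\to\infty$ if and only if*
$$\beta\gg\min\{\sqrt n/K,\ n/K^{1+\gamma}\}.$$

The first statement agrees with [8, Proposition 3]. The star also explains the degree condition in (A). When $K\asymp n$, its likelihood ratio is bounded although $\Xi$ may diverge.

## 5 A closer look at the test statistics

The proof of Theorem 1(a) reduces to graphs without hubs. For these, put
$$I_e=m/\Delta^2,\qquad I_d=\rho\|\delta\|^2/\Delta^2 .$$
Call a $k$-set *typical* if each of $W$, $D$, $B$ lies within a fixed number of standard deviations of its mean under $U_k$.

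**Proposition 1.** *Suppose $K\to\infty$, $K\le n/6$, $d_{\max}=O(\Delta)$, and $\rho\Delta$ is bounded away from zero.*

*(i) If $I_e\to\infty$ and $I_d=o(I_e)$, then $\max_{k\in\mathcal K}P_k(\text{typical})\to0$.*

*(ii) The same holds if $I_e+I_d=O(1)$, $\beta\rho\bar d\to\infty$ and $\liminf\mu_2/\bar d\ge1/2$.*

*(iii) If $I_d\to\infty$ and $I_e=O(I_d)$, then $K^{-1}\sum_{k\in\mathcal K}P_k(\text{typical})\to0$.*

*Parts (i) and (ii) use only the condition on $D$ and the upper bound on $W$.*

The proof uses a degree-corrected version of $W$, related to Moran's autocorrelation statistic [11]. Up to a degree term, its drift is proportional to the variance of $N_v$ among healthy vertices. A typical final value therefore implies that healthy vertices were almost equally exposed during the outbreak, which is impossible in each of the three cases. Part (ii) is in the spirit of nonconvergence arguments for urns [13].

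The main difficulty in Theorem 1(b) is the dense case.

**Proposition 2.** *Suppose $K\to\infty$, $\lambda\le K\le n/5$, $\bar d\asymp n$ and $\|\delta\|^2=O(n^3/K)$. Suppose also that $\max_v|\delta_v|\le\theta\bar d$ and $\mu_2\le(1/2-5\theta)\bar d$ for a fixed $\theta\in(0,1/20]$. Then, for any $k\in\mathcal K$, events with vanishing probability under $U_k$ have vanishing probability under $P_k$.*

Revealing the order of infection gives only a divergence bound of order $\log k$. We instead reveal the order of all infected vertices but one, and average over the position of the remaining vertex. An entropy inequality for uniform subsets, a special case of [3], then bounds the divergence of the whole snapshot.

## 6 Discussion

Three questions remain open. The first is whether Theorem 1(a) holds for every $k$; our argument does not exclude that degree effects cancel at a few exceptional sizes. The second concerns censoring and false positives, where scan statistics may outperform those used here. The third is to find an analogous criterion for testing two nonempty graphs of unbounded degree. The null law is then not uniform, so the entropy inequality is unavailable.

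## References

[1] K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, 39, 1968.

[2] G. Bresler and D. Nagaraj. Optimal single sample tests for structured versus unstructured network data. *COLT*, 2018. arXiv:1802.06186.

[3] M. Cryan, H. Guo, and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.*, 49, 2021.

[4] M. Dreveton, P. Mürmann, and P. Thiran. Estimation and recovery of a planted dense subgraph from a single network cascade. arXiv:2610.08766, 2026.

[5] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[6] S. Janson. Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.*, 110, 2004.

[7] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 37, 1966.

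[8] J. Khim and P.-L. Loh. Permutation tests for infection graphs. *J. Amer. Statist. Assoc.*, 116, 2021. arXiv:1705.07997.

[9] E. A. Meirom, C. Milling, C. Caramanis, S. Mannor, A. Orda, and S. Shakkottai. Localized epidemic detection in networks with overwhelming noise. arXiv:1402.1263, 2014.

[10] C. Milling, C. Caramanis, S. Mannor, and S. Shakkottai. Distinguishing infections on different graph topologies. *IEEE Trans. Inform. Theory*, 61, 2015.

[11] P. A. P. Moran. Notes on continuous stochastic phenomena. *Biometrika*, 37, 1950.

[12] E. Mossel and A. Sridhar. Finding super-spreaders in network cascades. arXiv:2403.03205, 2024.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18, 1990.

## A Organization

Appendix B deduces the theorems from Propositions 1 and 2, which are proved in Appendices C and D. Appendix E proves the corollaries, and Appendix F collects auxiliary lemmas.

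The constants $c$, $C$ and those implicit in $\lesssim$ may depend on $\alpha$ and on the constants in the hypotheses, but not on $n$ or $k$. Every claim can be checked along subsequences, so we assume that the deterministic quantities under discussion converge, possibly to infinity. Claims about all $k\in\mathcal K$ are proved along an arbitrary sequence of sizes.

All the sets $J_i$ belong to one trajectory, and we write $W_i=W(J_i)$ and $D_i=D(J_i)$. The symbol $O_P(1)$ denotes a tight sequence of random variables that does not depend on time indices.

## B Proofs of main theorems

### B.1 Proof of Theorems 1(a) and 2

Call $k$ *accepted* if $\psi_\alpha(J_k)=0$. By Chebyshev's inequality, each statistic is then within $O(1)$ standard deviations of its null mean. By Markov's inequality, each nonnegative statistic is at most $O(1)$ times its null mean. Write $\operatorname{vol}(S)=\sum_{v\in S}d_v$.

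**Case 1: $\rho\Delta\to0$.** Here $\beta\to\infty$ and $\rho\bar d\to0$, and (A) gives $\rho\to0$. Since $\Xi_{\rm com}\to0$ and $\Xi_{\rm deg}\le4\rho^2m$, either $\rho^2m\to\infty$, or $\rho^2m=O(1)$ and $\Xi_{\rm edge}\to\infty$.

Let each spontaneous infection take the first healthy vertex of an independent uniform permutation. Every other infection is a transmission and increases $W$. If $k$ is accepted, then $W_k\lesssim\rho^2m=o(K)$. For $k/2\le i\le k$, the set $J_i$ therefore contains the set $J^\circ$ of the first $\lceil k/4\rceil$ entries of the permutation, and
$$\operatorname{cut}(J_i)=D_i-2W_i\ge D(J^\circ)-C\rho^2m .$$
If $0\le z_v\le d_v$ and $\rho\sum z_v/\max z_v\to\infty$, Chebyshev's inequality gives $D(J^\circ)\ge\rho\sum z_v/8$ with high probability. We choose $z$ in two ways.

Suppose $\rho^2m\to\infty$. Orient each edge toward an endpoint of larger degree, and let $z_v$ be the out-degree. Then $\sum z_v=m$ and $z_v\le\sqrt{2m}$, so the cut is at least $c\rho m$. The conditional probabilities $\operatorname{cut}(J_i)/R_i$ of transmission then sum to at least $c\min\{K,\beta\rho^2m\}$.

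Otherwise, take $z_v=\min\{d_v,t\}$ with $t=\max\{1,\lambda/\rho\}$. Then $\rho\sum z_v\ge t\,\Xi_{\rm edge}$, so the cut is at least $ct\,\Xi_{\rm edge}$. The probabilities now sum to at least $c\min\{K,\Xi_{\rm edge}\}$.

In both situations the sum is of larger order than $1+\rho^2m$. By Lemma 4, it is at most $2W_k+O_P(1)$. Hence $k$ is accepted with vanishing probability.

**Case 2: $\rho\Delta\ge c$ and $\rho\operatorname{vol}(S)/\Delta\to\infty$.** For $v\notin S$, let $s_v\le1/\rho$ be the number of its neighbors in $S$. Since $\rho^2\operatorname{vol}(S)\to\infty$,
$$\sum_{v\notin S}s_v\ge\operatorname{vol}(S)-\rho^{-2}=(1-o(1))\operatorname{vol}(S).$$
The null variance of $e(J,S)=\sum_{v\in J}s_v$ is at most $1/\rho$ times its mean, so this statistic is concentrated.

Let $j\le k$ be the first and last accepted sizes. Then $e(J_j,S)\ge\rho\operatorname{vol}(S)/2$, and the degree sum of $J_k$ in $G$ is $O(K\bar d)$. For $j\le i<k$ we thus have $R_i\lesssim K\Delta$, and the next infection falls in $S$ with probability at least $c\rho\operatorname{vol}(S)/(K\Delta)$. No such infection occurs, so Lemma 4 gives $k-j=o_P(K)$. The expected fraction of accepted sizes therefore vanishes.

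**Case 3: $\rho\Delta\ge c$ and $\operatorname{vol}(S)=O(\Delta/\rho)$.** Let primes refer to $G'=G-S$. Deleting $S$ only decreases the denominators in (1), so $P_k(J)\le P_k'(J)$ whenever $J\cap S=\emptyset$. It suffices to apply Proposition 1 to $G'$.

If $S\ne\emptyset$, then $K\le n/10$ and $d'_{\max}\le\operatorname{vol}(S)/|S|=O(\Delta)$. If $S=\emptyset$, then $\rho>\alpha/10$, and (A) gives $d_{\max}=O(\Delta)$. Moreover $n'\sim n$, $\bar d'=\bar d+O(\Delta/K)$ and $\Delta'\sim\Delta$. So the standing hypotheses of Proposition 1 hold.

Next,
$$\Xi_{\rm edge}\le\Delta^{-1}\min\{n,2\beta\rho m\}\le4m/\Delta^2\lesssim1+I_e'.$$
The function $t\mapsto t^2/(\Delta+|t|)$ is $1$-Lipschitz, and
$$\sum_{v\in S}|\delta_v|+\sum_{v\notin S}|\delta_v-\delta_v'|=O(\Delta/\rho).$$
Hence $\Xi_{\rm deg}\lesssim1+I_d'$.

If $I_e'+I_d'\to\infty$, part (i) or (iii) applies. Otherwise $\Xi_{\rm com}\to\infty$, so $\beta\rho\bar d\to\infty$ and $\liminf\mu_2/\bar d\ge1/2$. Then $\Delta\sim\bar d$, and $I_e'=O(1)$ forces $\bar d\asymp n$. Removing the edges at $S$ moves each eigenvalue by at most $\sqrt{2\operatorname{vol}(S)}=o(n)$, so part (ii) applies. This proves Theorem 1(a).

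For Theorem 2, note that Case 1 treats every $k$. If $d_{\max}=O(\bar d)$, then Case 2 cannot occur, and $\sum s_v^2\le d_{\max}\operatorname{vol}(S)=O(\Delta^2/\rho)$. Hence $\rho\|\delta\|^2=o(m)$ gives $I_d'\le o(I_e')+O(1)$, and only parts (i) and (ii) are needed. For a regular graph, run the same argument with $S=\emptyset$. Then $D$ is constant, and only the upper bound on $W$ is used. ∎

### B.2 Proof of Theorem 1(b)

**Case 1: $\rho\Delta=O(1)$.** Then $\rho\sum_v\min\{1,\beta\rho d_v\}=O(1)$. The set $\{v:\beta\rho d_v>1\}$ has size $O(1/\rho)$, so $J\sim U_k$ avoids it with probability at least $c$. Given this event, $\beta\rho D(J)$ has bounded mean. Thus $\beta\rho D(J)\le C$ with $U_k$-probability bounded away from zero.

For such $J$, each ordering has probability at least $\prod_{i<k}(n-i+\beta D(J))^{-1}$ by (1). Hence $P_k(J)\ge e^{-3C}U_k(J)$, and the risk is bounded below.

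In the remaining cases $\rho\Delta\to\infty$. With $\zeta(t)=\min\{t^2,|t|\}$, the hypothesis becomes
$$\Delta^{-1}\sum_v\min\{1,\beta\rho d_v\}=O(1),\qquad\rho\sum_v\zeta(\delta_v/\Delta)=O(1).\tag{2}$$

**Case 2: $\beta\rho\bar d=O(1)$.** Now $\lambda\asymp\rho\Delta$. Put $p=i/(n-1)$ and $t_v=(\lambda+N_v)/(\lambda+p\bar d)\ge c$. Using $\log t\le t-1$ for the average of the $t_v$,
$$\mathrm{KL}(\mathrm{Unif}\,\|\,\pi_i)\le\frac1{n-i}\sum_{v\notin J_i}(t_v-1-\log t_v)\lesssim\frac1n\sum_{v\notin J_i}\Big[\frac{(N_v-pd_v)^2}{\rho^2\Delta^2}+\zeta(\delta_v/\Delta)\Big].$$
Under uniform sampling and given $v\notin J_i$, the variable $N_v$ has mean $pd_v$ and variance at most $pd_v$. The chain rule and data processing give
$$\mathrm{KL}(U_k\|P_k)\lesssim m/\Delta^2+\rho\sum_v\zeta(\delta_v/\Delta).$$
In $\sum_v d_v/\Delta^2$, the vertices with $d_v\le2\Delta$ are controlled by the first bound in (2), and the others by the second. So the divergence is bounded, and by Lemma 6 the risk cannot vanish.

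**Case 3: $\beta\rho\bar d\to\infty$.** Now $\Delta\sim\bar d$. By (2), all but $o(n)$ vertices have degree at least $\bar d/2$. The first bound in (2) then gives $\bar d\asymp n$, and the second gives $\|\delta\|^2=O(n^3/K)$. Also $\lambda=o(K)$. Since $\Xi_{\rm com}$ is bounded, $\mu_2\le(1/2-6\theta)\bar d$ for some $\theta\in(0,1/20]$.

Let $G'$ be obtained by deleting the $O(n/K)$ vertices with $|\delta_v|>\theta\bar d/2$. Degrees change by $O(n/K)$, and $\mu_2$ does not increase, by interlacing. So $G'$ satisfies Proposition 2, and the risk on $G'$ is bounded below.

Along any ordering inside $G'$, we have $R_i-R_i'\lesssim(n/K)(\lambda+i)\lesssim R_i'/K$, by (14) below. Hence $P_k\ge cP_k'$. Similarly $U_k\ge cU_k'$, so the risk on $G$ is bounded below as well. ∎

## C Proof of Proposition 1

### C.1 Supporting lemmas

Let $0\le i\le2K$. Write $H_i=\mathcal V\setminus J_i$ and $n_i=n-i\ge2n/3$. Let $w$ be the next infected vertex and $\mathbb E_i$ the conditional expectation given the past. Let $\bar N$ be the mean of $N_v$ over $H_i$, and put $x_v=N_v-\bar N$. Let $\delta^\circ_v$ be $d_v$ minus the mean degree over $H_i$. Unmarked sums run over $H_i$. Then
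$$\pi_i(v)=1/n_i+x_v/R_i .\tag{3}$$

Set $h=4+2\lambda+20\rho d_{\max}\asymp\rho\Delta$. The mean rate $r_i=R_i/n_i=\lambda+\bar N$ is at most $h/2$, so $x_v\ge-h/2$ and $R_i\lesssim K\Delta$. Let $f(x)=\min\{x,h\}$. Let $\Psi(x)=x^2$ for $|x|\le h$, and $\Psi(x)=2h|x|-h^2$ otherwise. Then
$$2|zx|\le\Psi(x)+z^2\qquad\text{whenever }|z|\le h.\tag{4}$$
We measure the unevenness of exposure by
$$\Phi_i=\sum\Psi(x_v),\qquad g_i=\Phi_i/(hR_i).$$
Finally, define
$$\tilde D_i=D_i-i\bar d,\qquad\tilde W_i=W_i-m\frac{i(i-1)}{n(n-1)},\qquad T_i=\tilde W_i-\frac{i-1}{n-2}\tilde D_i .$$

**Lemma 1.** *If $k\in\mathcal K$ and $J_k$ is typical, then $|\tilde D_k|\lesssim\Delta\sqrt{I_d}$ and $|T_k|\lesssim h\sqrt{I_e+I_d}$. If also $I_d\to\infty$, then $g_k\gtrsim I_d/K$.*

*Proof.* Adding $v$ to a set $J'$ changes $D$ by $d_v$ and $W$ by $N_v$. It changes $B$ by $-\delta_vN_v+\sum_{u\notin J'}A_{uv}\delta_u$. By Lemma 5, under $U_k$,
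$$\operatorname{Var}D\lesssim\rho\|\delta\|^2,\qquad\operatorname{Var}W\lesssim\rho^2m+\rho^3\|\delta\|^2,\qquad\operatorname{Var}B\lesssim\rho\Delta^2\|\delta\|^2 .$$
This gives the first two claims.

The null mean of $B$ is $(1-k/n)\frac k{n-1}\|\delta\|^2\ge\frac23\rho\|\delta\|^2$. If $I_d\to\infty$, a typical set therefore has
$$\sum\delta_vx_v=B+\bar N\tilde D_k\ge\rho\|\delta\|^2/2 .$$
Applying (4) with $z=\rho\delta_v/2$ gives $\Phi_k\ge\rho^2\|\delta\|^2/4$, which implies the last claim. ∎

Since $\bar N=(D_i-2W_i)/n_i$, we have the exact recursions
$$\tilde D_{i+1}=(1-1/n_i)\tilde D_i+\delta_w^\circ,\qquad\tilde W_{i+1}=(1-2/n_i)\tilde W_i+\tilde D_i/n_i+x_w.\tag{5}$$
They imply $T_{i+1}=(1-2/n_i)T_i+x_w-\frac i{n-2}\delta_w^\circ$. For $0\le a\le i$, put
$$\omega_i=\frac{n(n-1)}{n_i(n_i-1)}\in[1,3],\qquad s_i^a=\frac{i-a}{n-a-2}\le3\rho,$$
$$T_i^a=\omega_iT_i+\frac{a\,n(n-1)}{(n-2)(n-a-2)}\cdot\frac{\tilde D_i}{n_i}.$$
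Then
$$T^a_{i+1}-T_i^a=\omega_{i+1}(x_w-s_i^a\delta_w^\circ).\tag{6}$$
Define
$$b_i^a=h^{-1}\min\{(s_i^a)^2\|\delta\|^2/R_i,\ s_i^ad_{\max}\}\le b_i^0\le1,\qquad\Omega_k=\sum_{i<k}(g_i+b_i^0).$$

**Lemma 2.** *For deterministic $a$, simultaneously for all $a\le j\le k\le2K$,*
$$\frac{T_k^a-T_j^a}h\ge\sum_{i=j}^{k-1}\Big(\frac{g_i}8-6b_i^a\Big)-O_P(1)(1+\Omega_k)^{2/3}.$$

*Proof.* Use (3), $\sum x_v=0$ and $r_i\le h/2$. Comparing terms separately for $x_v\le h$ and $x_v>h$,
$$\mathbb E_if(x_w)=\frac1{R_i}\sum\big[x_vf(x_v)-r_i(x_v-f(x_v))\big]\ge\frac{\Phi_i}{4R_i},\qquad\mathbb E_if(x_w)^2\le\frac{2h\Phi_i}{R_i}.$$
Write $s=s_i^a$. By (4) with $z=4s\delta_v$, we have $s\sum|\delta_vx_v|\le\Phi_i/8+2s^2\|\delta\|^2$. Also $|\delta_w^\circ|\le d_{\max}$, and
$$\mathbb E_i\delta_w^\circ=\frac{\sum\delta_vx_v}{R_i},\qquad\operatorname{Var}_i\delta_w^\circ\le\frac{\|\delta\|^2}{n_i}+\frac{d_{\max}\sum|\delta_vx_v|}{R_i}.$$
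Hence $Y_i=(f(x_w)-s\delta_w^\circ)/h$ has conditional mean at least $g_i/8-2b_i^a$ and conditional variance $O(g_i+b_i^a)$. The right side of (6) is at least $h\omega_{i+1}Y_i$. Now apply Lemma 4. ∎

Call $i$ *thin* if $R_i<i\Delta/8$. Let $\ell_k$ be the last thin index not exceeding $k$, or $0$ if there is none.

**Lemma 3.** *Simultaneously for all $k\le2K$,*
$$\Omega_k+\ell_k^2/K\le C\big((T_k)_+/h+I_d\big)+O_P(1).$$

*Proof.* If $\lambda/\rho\ge\bar d$, then $R_i\ge2\lambda n/3\ge i\Delta/6$. So a thin index has $\Delta<2\bar d$ and $\operatorname{cut}(J_i)<i\bar d/4$. With $q=(i-1)/(n-2)\le1/2$, it satisfies
$$T_i\ge(1-2q)W_i+q\big(i\bar d/2-\operatorname{cut}(J_i)\big)\ge qi\bar d/4\gtrsim h\,i(i-1)/K .$$

For every $i$ we have $b_i^0\lesssim i/K$. For indices that are not thin we have $b_i^0\lesssim i\|\delta\|^2/(n^2\Delta h)$, and these terms sum to $O(I_d)$.

Let $E=(T_k)_+/h+I_d+O_P(1)(1+\Omega_k)^{2/3}$. Lemma 2 with $a=0$ and $j=\ell_k$ gives $\ell_k^2/K\lesssim E$. Consequently $\sum_{i<k}b_i^0\lesssim E$. Lemma 2 with $a=j=0$ now gives $\Omega_k\lesssim E$. Young's inequality absorbs the term $(1+\Omega_k)^{2/3}$. ∎

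We will also use the following update. When $w$ is infected, each remaining $x_v$ becomes
$$x_v+A_{vw}-\sigma_w,\qquad\text{where }|\sigma_w|\le2d_{\max}/(n_i-1).\tag{7}$$

### C.2 Proof of part (i)

Note that $h\Delta I_e\asymp\rho m$ and $I_e\le n/\Delta\lesssim K$. In particular $\Delta=o(n)$. On the event that $J_k$ is typical, Lemmas 1 and 3 give
$$\sum_{i<k}\Phi_i=o_P(K\rho m),\qquad\ell_k=o_P(K),\qquad D_k\le(2/3+o(1))m.\tag{8}$$
So, outside an event of vanishing probability, each step $k/2\le i<k$ has $R_i\ge K\Delta/16$ and at least $m/4$ edges inside $H_i$. We show that at any step with these two properties, $\Phi_i$ has positive drift unless it is already large.

Call $v\in H_i$ *calm* if $|x_v|\le r_i/2$. Since $r_i\asymp h$, at most $C\Phi_i/h^2$ healthy vertices are not calm. Let $\nu_w$ be the number of calm neighbors of $w$ if $w$ is calm, and $0$ otherwise. Put $y_w=\sum A_{vw}f(x_v)$.

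The function $\Psi$ is convex, is quadratic on $[-h,h]$, and has $\Psi'(x_v)=2f(x_v)$. Also $|\sum f(x_v)|\le\Phi_i/h$ and $f(x_v)^2\le\Psi(x_v)$. By (7),
$$\Phi_{i+1}-\Phi_i\ge\nu_w/4+2y_w-2\Psi(x_w)-C\Phi_i/K-C(\Delta/n)^2.\tag{9}$$
We estimate the three random terms.

- Calm vertices have $\pi_i(v)\in[1/(2n_i),3/(2n_i)]$, and they span at least $m/4-C\Delta\Phi_i/h^2$ edges. Thus $\mathbb E_i\nu_w\ge m/(4n)-C\Phi_i/K$ and $\mathbb E_i\nu_w^2\lesssim\Delta m/n$.

- We have $\max_v\pi_i(v)\lesssim1/K$ and $\Psi(x_w)\lesssim h\Delta$. Thus $\mathbb E_i\Psi(x_w)\lesssim\Phi_i/K$ and $\mathbb E_i\Psi(x_w)^2\lesssim h\Delta\Phi_i/K$.

- We have $|y_v|\le hd_{\max}$ and $\sum y_v^2\le d_{\max}^2\Phi_i$, so (4) gives $\sum|y_vx_v|\le d_{\max}\Phi_i$. Moreover,
$$\Big|\sum y_v\Big|=\Big|\sum f(x_v)(\bar d-\bar N+\delta_v-x_v)\Big|\le\frac{d_{\max}\Phi_i}h+\|\delta\|\sqrt{\Phi_i}+\Phi_i .$$
By (3), $|\mathbb E_iy_w|\lesssim(\Phi_i+\rho^2\|\delta\|^2)/K$ and $\mathbb E_iy_w^2\lesssim h\Delta\Phi_i/K$.

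Both $\rho^2\|\delta\|^2/K$ and $(\Delta/n)^2$ are $o(m/n)$. The right side of (9) therefore has conditional mean at least $m/(20n)-C\Phi_i/K$, and conditional variance $O(h\Delta(m/n+\Phi_i/K))$.

Divide these terms by $h\Delta$ and apply Lemma 4, keeping only the steps with the two properties. By (8), the martingale part is $O_P(h\Delta I_e^{2/3})=o_P(\rho m)$. Hence, on the event that $J_k$ is typical,
$$\Phi_t\ge(t-\lceil k/2\rceil)\frac m{20n}-o_P(\rho m)\qquad\text{uniformly for }k/2\le t<k .$$
Summing over $t$ contradicts (8), unless this event has vanishing probability. ∎

### C.3 Proof of part (ii)

Here $\Delta\sim\bar d\asymp n$, $h\asymp K$, $\lambda=o(K)$ and $\|\delta\|^2\lesssim n^3/K$. Since $|x_v|\le2K$, the quantity $V_i=\sum x_v^2$ is $O(\Phi_i)$.

Suppose that $J_k$ is typical with probability bounded away from zero. Then there is a constant $C_0$ such that the following event $\mathcal A$ also has probability bounded away from zero:
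$$\sum_{i\le K}\frac{V_i}{R_i}\le C_0K,\qquad R_i\ge\frac{i\bar d}8\ \ \text{for }C_0\sqrt K\le i\le K,\qquad\max_{i\le K}|\tilde D_i|\le C_0n\sqrt K.\tag{10}$$
The first two conditions come from Lemmas 1 and 3. The third follows from them by (5). Indeed, the first $O(\sqrt K)$ steps and the martingale part contribute $O_P(n\sqrt K)$. The remaining drift is at most $\|\delta\|\sum_i\sqrt{V_i}/R_i\lesssim n\sqrt{\log K}$, by Cauchy–Schwarz.

On $\mathcal A$, with $\varepsilon_n=K^{-1/2}+\lambda/K\to0$,
$$R_i=i\bar d+\tilde D_i-2W_i+\lambda n_i=i\bar d+O(i^2+\varepsilon_nKn).\tag{11}$$

**An unstable coordinate.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $\mu\ge\mu_2$ be the top eigenvalue of $\Pi A\Pi$ on $\mathbf 1^\perp$, with eigenvector $\phi$ normalized by $\|\phi\|^2=n$. Then $\kappa=\mu/\bar d$ is bounded and $\liminf\kappa\ge1/2$. The vector $A\phi-\mu\phi$ is constant, and $|\phi_v|\le2n/\mu=O(1)$.

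Put $Z_i=\sum\phi_vx_v$, so that $|Z_i|\le\sqrt{nV_i}$. Let $\phi^\circ$ be $\phi$ centered on $H_i$ and extended by zero. Then $\|\phi-\phi^\circ\|_1=O(i)$. For $i\ge1$, (7) gives
$$Z_{i+1}-Z_i=(A\phi^\circ)_w-\phi_w^\circ x_w+\sigma_w\phi_w^\circ=\mu\phi_w+\text{const}+O(i).\tag{12}$$
By the first expression, the uniform average of this increment over $w\in H_i$ is
$$(\langle\phi^\circ,\delta\rangle-2Z_i)/n_i+O(1)=O\big(n/\sqrt K+\sqrt{V_i/n}\big).$$
By the second, the term $x_w/R_i$ in (3) contributes $\mu Z_i/R_i+O(i\sqrt{nV_i}/R_i)$.

Let $L\to\infty$ so slowly that $L^p\varepsilon_n\to0$ for every fixed $p$, and put $i_0=\lceil K/L\rceil$. On $\mathcal A$, for $i_0\le i\le K$, (10) and (11) give
$$\mathbb E_iZ_{i+1}=\Big(1+\frac\kappa i\Big)Z_i+O\Big(\frac n{\sqrt K}+\sqrt{\frac{V_i}n}+\frac{\varepsilon_nL^2\sqrt{nV_i}}K\Big).\tag{13}$$

**Amplification.** Since $R_i\le n(\lambda+i)$, we have $\sum_{i\le K}V_i\lesssim K^2n$ on $\mathcal A$. By averaging, there is a deterministic $t\in[K/2,K]$ such that $\mathcal A\cap\{|Z_t|\le Cn\sqrt K\}$ has probability bounded away from zero.

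From now on, sums run over $i_0\le i<t$. Put
$$\Gamma_i=\prod_{j=i+1}^{t-1}(1+\kappa/j)\asymp(K/i)^\kappa,\qquad\Lambda^2=\sum\Gamma_i^2 .$$
Since $\liminf\kappa\ge1/2$ and $L\to\infty$, we have $\Lambda^2/K\to\infty$. For each fixed $\epsilon>0$, the indices $i>\epsilon K$ contribute only $O(K)$ to $\Lambda^2$. Splitting there shows that $\sum i\Gamma_i^2=o(K\Lambda^2)$ and $\sum\Gamma_i=o(\sqrt K\Lambda)$.

Solve (13) from $i_0$ to $t$. Each of the three error terms, weighted by $\Gamma_i$, sums to $o(n\Lambda)$ on $\mathcal A$. For the first this is immediate. For the other two, Cauchy–Schwarz gives
$$\sum\Gamma_i\sqrt{V_i/n}\lesssim\sqrt K\Big(\sum\Gamma_i^2(\lambda+i)\Big)^{1/2}=o(K\Lambda),\qquad\sum\Gamma_i\sqrt{nV_i}\lesssim Kn\Lambda .$$
The martingale arising from the $O(i)$ term in (12) has variance $O(\sum i^2\Gamma_i^2)=o(K^2\Lambda^2)$. Hence, on $\mathcal A$,
$$\frac{Z_t}{\mu\Lambda}=\xi+M+o_P(1),\qquad M=\frac1\Lambda\sum\Gamma_i(\phi_w-\mathbb E_i\phi_w),$$
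where $\xi$ is determined by the first $i_0$ steps.

From the first time that a condition in (10) fails, replace $\phi_w-\mathbb E_i\phi_w$ by independent random signs. This does not change $M$ on $\mathcal A$. Before that time, $\operatorname{Var}_i\phi_w=1+O(i/n+\sqrt{nV_i}/R_i)$, and
$$\sum\Gamma_i^2\sqrt{nV_i}/R_i\lesssim L^{2\kappa}\sqrt{K\log L}=o(\Lambda^2).$$
So the predictable variation of $M$ tends to one and its increments tend to zero, both uniformly over histories. By Lemma 7, $M$ is asymptotically standard normal given the first $i_0$ steps. Therefore $\mathcal A\cap\{|Z_t|\le Cn\sqrt K\}$ has vanishing probability, a contradiction. ∎

### C.4 Proof of part (iii)

Call $k\in\mathcal K$ typical if $J_k$ is typical. Let $N^*$ be the number of typical sizes, and $k^*$ the largest. By Lemmas 1 and 3, $\Omega_{k^*}\le CI_d+O_P(1)$.

Fix a small $\epsilon>0$, and split $\mathcal K$ into at most $2/\epsilon$ intervals of length at most $\epsilon K$. Consider an interval with left endpoint $a$, and let $j\le k$ be its first and last typical sizes. On this interval $s_i^a\le2\epsilon s_i^0$, so $b_i^a\le2\epsilon b_i^0$. By Lemma 1, $|T_j^a|+|T_k^a|\lesssim h\sqrt{I_d}$. Lemma 2 therefore gives
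$$\sum_{i=j}^{k-1}g_i\le96\,\epsilon\sum_{i=j}^{k-1}b_i^0+o_P(I_d).$$
Each typical $i$ has $g_i\ge cI_d/K$, again by Lemma 1. Summing over the intervals,
$$(N^*-2/\epsilon)\,cI_d/K\le96\,\epsilon\,\Omega_{k^*}+o_P(I_d).$$
Thus $N^*/K\le C\epsilon+o_P(1)$, with $C$ independent of $\epsilon$. Hence $\mathbb EN^*/K\to0$. ∎

## D Proof of Proposition 2

### D.1 The total rate

With $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$,
$$A=\bar d\,\mathbf 1\mathbf 1^\top/n+\Pi A\Pi+(\delta\mathbf 1^\top+\mathbf 1\delta^\top)/n .$$
The last term has norm $\|\delta\|/\sqrt n=o(n)$. By Weyl's inequality, the eigenvalues of $\Pi A\Pi$ are at most $\mu^*=(1/2-4\theta)\bar d$.

Let $X$ be the indicator of a set $J$ of size $i\le2K$. Then
$$\operatorname{cut}(J)=i\bar d(1-i/n)+(1-2i/n)\langle\delta,X\rangle-X^\top\Pi A\Pi X\ge i\bar d/4 .$$
Also $\operatorname{cut}(J)\ge(1-\theta)i\bar d-i^2$. Thus, for every infected set,
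$$R_i\asymp n(\lambda+i),\qquad\max_v\pi_i(v)\lesssim\frac1n,\qquad\frac{i\bar d}{R_i}\le\frac1{1-\theta}+\frac{Ci}n.\tag{14}$$

### D.2 A moment bound

Consider a chain with transition probabilities $\tilde\pi_i=(1-\epsilon_i)\pi_i+\epsilon_i\,\mathrm{Unif}$. Here Unif is uniform on the healthy set $H_i$, and the $\epsilon_i\in[0,1]$ are deterministic. We claim that along any such chain,
$$\mathbb E\,\chi^2(\tilde\pi_i\|\mathrm{Unif})\le\mathbb E\,\chi^2(\pi_i\|\mathrm{Unif})\lesssim1/(i+1).\tag{15}$$

Let $X$ be the indicator of $J_i$, and put $y=\Pi AX$ and $Q_i=\|y\|^2$. Each step adds a column of $\Pi A$ to $y$, and each column has squared norm at most $n$. Since $N_v=y_v+D_i/n$,
$$\Pi A\pi_i=\frac{(\lambda+D_i/n)(\delta-y)+\Pi A(y\mathbf 1_{H_i})}{R_i},\qquad\Pi A\,\mathrm{Unif}=\frac{\delta-y}{n-i}.$$
An $i\times n$ submatrix of $A$ has norm at most $\sqrt{in}$, so $\langle y,A(y\mathbf 1_{H_i})\rangle\le(\mu^*+\sqrt{in})Q_i$. For $i\ge1$, (14) gives
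$$\mathbb E_iQ_{i+1}\le Q_i+\frac{2(\mu^*+\sqrt{in})}{R_i}Q_i+C\sqrt{\frac{nQ_i}K}+n\le\Big(1+\frac{1-\theta}i+\frac C{\sqrt{in}}\Big)Q_i+Cn .$$
Since $\sum_{i\le n}(in)^{-1/2}\le2$ and $Q_1\le n$, iteration yields
$$\mathbb EQ_i\lesssim n\sum_{j=1}^i(i/j)^{1-\theta}\lesssim ni .$$
Finally, $\chi^2(\pi_i\|\mathrm{Unif})\le nQ_i/R_i^2$, and $\pi_0$ is uniform. This proves (15).

### D.3 Smoothing

Take $\epsilon_i=\max\{(i/k)^{1/2},\,i^{-1/2}\}$ for $1\le i<k$, and let $\tilde P_k$ be the resulting snapshot law. By convexity, $\mathrm{KL}(\pi_i\|\tilde\pi_i)\le\epsilon_i\chi^2(\pi_i\|\mathrm{Unif})$. Applying (15) along the original chain,
$$\mathrm{KL}(P_k\|\tilde P_k)\lesssim\sum_{i=1}^{k-1}\epsilon_i/i=O(1).$$
By Lemma 6, it remains to prove $\mathrm{KL}(\tilde P_k\|U_k)=O(1)$.

Smoothing limits the influence of any one vertex. For $|J|=j\le k-2$ and $v\notin J$, let $\tilde\pi^{-v}(\cdot\,|J)$ be $\tilde\pi(\cdot\,|J)$ conditioned not to choose $v$. For $j\ge1$, its entries are at least $\epsilon_j/n$. By (14) and $|\epsilon_{j+1}-\epsilon_j|\le1/j$, they differ from those of $\tilde\pi(\cdot\,|J\cup\{v\})$ by $O(1/(nj))$. Hence
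$$\chi^2\big(\tilde\pi(\cdot\,|J\cup\{v\})\,\big\|\,\tilde\pi^{-v}(\cdot\,|J)\big)\le\chi_j:=C\min\{(j+1)^{-3/2},\ k^{1/2}(j+1)^{-5/2}\}.\tag{16}$$
By (14), this also holds for $j=0$.

### D.4 Hiding one infection

Run the smoothed chain for $k$ steps, and remove a uniformly chosen infected vertex $v$. Let $\tau=(\tau_1,\dots,\tau_{k-1})$ list the others in order, and put $F_j=\{\tau_1,\dots,\tau_j\}$ and $n_j=n-j$.

Let $\mathbb Q$ be the reference law under which $\tau$ follows the smoothed chain for $k-1$ steps and $v$ is uniform outside $F_{k-1}$. The density of $(\tau,v)$ with respect to $\mathbb Q$ is $\bar L=k^{-1}\sum_{i=0}^{k-1}L_i$, where $L_i$ corresponds to inserting $v$ after $i$ vertices. Writing $a_j=n_j\tilde\pi(v|F_j)\le C$, we have $L_i=Y_iM_i$ with
$$Y_i=a_i\prod_{j=i}^{k-2}\frac{1-1/n_j}{1-a_j/n_j},\qquad M_i=\prod_{j=i}^{k-2}\frac{\tilde\pi(\tau_{j+1}|F_j\cup\{v\})}{\tilde\pi^{-v}(\tau_{j+1}|F_j)}.$$

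Let $\|\cdot\|_2$ be the norm of $L^2(\mathbb Q)$. The factor $Y_i$ is bounded, and
$$|Y_i-1|\lesssim|a_i-1|+n^{-1}\sum_{j<k}|a_j-1|.$$
By (15), $\|a_j-1\|_2\lesssim(j+1)^{-1/2}$. Therefore $\|Y_i-1\|_2\lesssim(i+1)^{-1/2}$.

Now fix $v$. Under the chain with kernels $\tilde\pi^{-v}$, the factor $M_i$ is a likelihood ratio. It has mean one and, by (16), second moment at most $\prod_{j\ge i}(1+\chi_j)$. Every sequence avoiding $v$ is at least as likely under this chain as under the smoothed chain. Since $\sum_j\chi_j=O(1)$, averaging over $v$ gives
$$\|M_i-1\|_2^2\lesssim\sum_{j\ge i}\chi_j\lesssim k^{1/2}(i+1)^{-3/2}.$$
By the triangle inequality,
$$\|\bar L-1\|_2\lesssim\frac1k\sum_{i<k}k^{1/4}(i+1)^{-3/4}\lesssim k^{-1/2}.$$
Lemma 5 and the convexity of relative entropy now give
$$\mathrm{KL}(\tilde P_k\|U_k)\le k\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v\,|\,\tau)\,\|\,\mathrm{Unif}\big)\le k\,\mathbb E_{\mathbb Q}[\bar L\log\bar L]\le k\|\bar L-1\|_2^2=O(1).\qquad∎$$

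## E Proofs of corollaries

*Corollary 1.* Here $\Xi_{\rm deg}=0$ and $\Xi_{\rm edge}=K\min\{1,\beta\rho d\}/(1+\lambda+\rho d)$. Let $d=o(n)$. If $\beta\rho d\le1$, then $\Xi_{\rm com}\le1$ and $\Xi_{\rm edge}\asymp(K^2d/n)\min\{\beta,\beta^2\}$. If $\beta\rho d>1$, these last two quantities are both at least $cK/(1+\rho d)\to\infty$. When $d\asymp n$, we have $\Xi_{\rm edge}=O(1)$, so only $\Xi_{\rm com}$ matters. Apply Theorems 1(b) and 2. ∎

*Corollary 2.* Almost surely $\|A-\mathbb EA\|=O(\sqrt n)$, by the standard norm bound for random symmetric matrices with bounded independent entries. Hence $\|\delta\|^2=O(n^2)$ and $\mu_2/\bar d\to(a-b)/(a+b)$. The first two terms of $\Xi$ are bounded, and Theorems 1(b) and 2 apply. ∎

*Corollary 3.* In both examples $\bar d\asymp1$, so $\Xi_{\rm com}=O(1)$. For $\beta\ge1$, we have $\Xi_{\rm edge}\asymp\min\{K,\beta K^2/n\}\gtrsim\Xi_{\rm deg}$. For $\beta\le1$, we have $\Xi_{\rm edge}\asymp\beta^2K^2/n$ and $\Xi_{\rm deg}\asymp\rho\sum_v\zeta(\beta\rho\delta_v)$.

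For the star, the last expression has order $(\beta K^2/n)\min\{1,\beta K\}$. For the power law, split the sum at $v=n(\beta\rho)^{1/\gamma}$. This gives order $K(\beta\rho)^{1/\gamma}$, up to an additive $O(1)$. The stated thresholds follow. ∎

## F Auxiliary lemmas

**Lemma 4.** *Let $M$ be a square-integrable martingale with $M_0=0$ and predictable variation $\langle M\rangle$. Then*
$$\mathbb P\big(|M_i|>x(1+\langle M\rangle_i)^{2/3}\text{ for some }i\big)\le12/x^2 .$$
*In particular, for adapted events, the sum of their conditional probabilities is at all times at most twice the number that have occurred, plus $O_P(1)$.*

*Proof.* The martingale $M'$ with increments $(M_i-M_{i-1})/(1+\langle M\rangle_i)^{2/3}$ has second moment at most $\int_0^\infty(1+t)^{-4/3}dt=3$. Summation by parts gives $|M_i|\le2(1+\langle M\rangle_i)^{2/3}\max_j|M'_j|$. Apply Doob's inequality. ∎

The next lemma is the uniform case of the entropy contraction in [3]. We include a proof.

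**Lemma 5.** *Let $J\sim\nu$ be a random $k$-subset of $\mathcal V$, let $v$ be uniform in $J$, and put $J'=J\setminus\{v\}$. Then*
$$\mathrm{KL}(\nu\|U_k)\le k\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v\,|\,J')\,\|\,\mathrm{Unif}(\mathcal V\setminus J')\big).$$
*If $\nu=U_k$, then $\operatorname{Var}F(J)\le k\,\mathbb E\operatorname{Var}(F(J)\,|\,J')$ for every function $F$.*

*Proof.* List $J$ in uniformly random order as $w_1,\dots,w_k$. By the chain rule, $\mathrm{KL}(\nu\|U_k)=\sum_i\kappa_i$, where $\kappa_i$ is the expected divergence of $w_i$ from uniform given its predecessors. It suffices to show $\kappa_i\le\kappa_{i+1}$.

Condition on $w_1,\dots,w_{i-1}$, leaving $N$ vertices. The pair $(w_i,w_{i+1})$ has a law $q$ on distinct pairs, with equal marginals $p$. By the log-sum inequality,
$$\mathrm{KL}(q\|\mathrm{Unif})-2\,\mathrm{KL}(p\|\mathrm{Unif})=\mathrm{KL}(q\|p\otimes p)+\log(1-1/N)\ge\log\frac{1-1/N}{1-\sum_up_u^2}\ge0 .$$
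Taking expectations gives $\kappa_{i+1}\ge\kappa_i$. For the variance bound, take $d\nu/dU_k=1+\epsilon(F-\mathbb EF)$ and let $\epsilon\to0$. ∎

**Lemma 6.** *If $\mathrm{KL}(P\|Q)=O(1)$ and $Q(\mathcal A)\to0$, then $P(\mathcal A)\to0$.*

*Proof.* Data processing gives $P(\mathcal A)\log(1/Q(\mathcal A))\le\mathrm{KL}(P\|Q)+\log2$. ∎

**Lemma 7** ([5, Corollary 3.1]). *Consider a sequence of mean-zero martingales whose increments are bounded by constants tending to zero, and whose total predictable variations tend to one in probability. Their terminal values converge in distribution to a standard normal variable.*
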